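# Robust Tensor Principal Component Analysis: Exact Recovery without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) separates a three-way array into a part of low tubal rank and a sparse part by minimizing a weighted sum of the tensor nuclear norm and the $\ell_1$ norm. Shen, Zhang and Kong proved that the separation is exact, for an explicit interval of weights, when two incoherence parameters satisfy $\xi\mu<1/6$. Their proof constructs and estimates a dual certificate. This paper gives a shorter, direct proof: a feasible perturbation is split in two ways, and the triangle inequality shows that it increases the objective. The argument covers their whole interval, widens it, and needs only $\xi\mu<1/4$. An example shows that $1/4$ is the best possible constant for tensors.

## 1. Introduction

Color images and videos are naturally stored as three-way tensors, and such data often consist of a low-rank signal together with a few gross errors. RTPCA [8] tries to separate the two, as robust PCA [1, 2] does for matrices. Given $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{N_1\times N_2\times N_3}$, with $\mathcal L_0$ of low tubal rank and $\mathcal E_0$ sparse, it solves

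$$
\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\gamma\|\mathcal E\|_1\qquad\text{subject to}\qquad \mathcal L+\mathcal E=\mathcal X. \tag{1}
$$

The main theorem of Shen, Zhang and Kong [11, Theorem 3] is a deterministic guarantee for (1). It involves a parameter $\xi$ that depends on $\mathcal L_0$ and a parameter $\mu$ that depends on $\mathcal E_0$. If $\xi\mu<1/6$, then $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer for every $\gamma$ in an explicit interval.

The present paper makes three contributions:

- The theorem is proved from one splitting lemma and two scalar inequalities. The proof uses no subdifferentials, no transversality lemma and no dual certificate.
- The same proof relaxes the hypothesis to $\xi\mu<1/4$ and enlarges the interval for $\gamma$ (Theorem 1). The statement in [11] follows as Corollary 1.
- A family of tensors shows that the constant $1/4$ cannot be increased (Proposition 1). The recovery proof does not depend on this example.

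### 1.1. Related Work

Chandrasekaran *et al.* [2] introduced $\xi$ and $\mu$ and proved the matrix case of the theorem. The proof in [11] carries their argument over to tensors, in four steps:

1. Two tangent spaces $T$ and $\Omega$ are shown to intersect trivially.
2. The subdifferentials of the two norms are used to show that a suitable dual certificate forces uniqueness.
3. A candidate certificate is constructed in $T\oplus\Omega$.
4. The candidate is verified through four coupled estimates on its projections.

Hsu *et al.* [6] also use a certificate, with different incoherence parameters that allow denser corruptions of matrices. The construction in $T\oplus\Omega$ is still used in recent work [12, Appendix C.5]. We know of no earlier proof of the theorem that avoids it.

Our proof is closest to the null space arguments of Donoho and Huo [3] and Elad and Bruckstein [4]. For a vector built from $K_1$ and $K_2$ elements of two orthonormal bases of mutual coherence $M$, the latter prove $\ell_1$ recovery when
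$$2M^2K_1K_2+M\max\{K_1,K_2\}<1.$$
Our scalar calculation is a weighted analogue of theirs: the formal substitution $\xi=MK_1$, $\mu=MK_2$, $\gamma=1$ turns (5) below into this condition. Feuer and Nemirovski [5] showed that the Elad–Bruckstein bound is tight. Our example adapts a simpler classical object, the pair formed by a spike and a constant signal (see [3]).

The additivity of the nuclear norm used below appears in Recht *et al.* [10, Lemma 2.3], and combining it with the triangle inequality is the standard decomposability argument [9, 10]. We add one step: the perturbation is split by a norm-preserving extension instead of the orthogonal projection onto $T$. After this step the nuclear norm can be handled exactly like the $\ell_1$ norm.

### 1.2. Organization of the Paper

Section 2 fixes the tensor notation. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

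## 2. Notations and Preliminaries

Calligraphic letters denote real three-way tensors, and bold letters denote matrices and vectors. The $k$-th frontal slice of $\mathcal A$ is $\mathbf A^{(k)}$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ are entrywise. For a matrix, $\|\cdot\|$ is the largest singular value and $\|\cdot\|_*$ is the sum of the singular values.

The block circulant matrix $\mathtt{bcirc}(\mathcal A)\in\mathbb R^{N_1N_3\times N_2N_3}$ has $(k,l)$ block $\mathbf A^{(k-l+1)}$, with the index read modulo $N_3$. Each slice occurs $N_3$ times, so

$$
\langle\mathcal A,\mathcal B\rangle=\tfrac1{N_3}\langle\mathtt{bcirc}(\mathcal A),\mathtt{bcirc}(\mathcal B)\rangle. \tag{2}
$$

**Definition 1 (T-product, transpose and identity [7]).** The tensors $\mathcal A*\mathcal B$, $\mathcal A^\top$ and $\mathcal I$ are determined by
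$$
\mathtt{bcirc}(\mathcal A*\mathcal B)=\mathtt{bcirc}(\mathcal A)\,\mathtt{bcirc}(\mathcal B),\qquad
\mathtt{bcirc}(\mathcal A^\top)=\mathtt{bcirc}(\mathcal A)^\top,\qquad
\mathtt{bcirc}(\mathcal I)=\mathbf I .
$$

**Definition 2 (Skinny t-SVD and tubal rank [7, 8]).** Every $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$ has a skinny t-SVD $\mathcal A=\mathcal U*\mathcal S*\mathcal V^\top$. Here $\mathcal U^\top*\mathcal U=\mathcal V^\top*\mathcal V=\mathcal I$, and $\mathcal S\in\mathbb R^{R\times R\times N_3}$ has diagonal frontal slices. The size $R$ is taken as small as possible and is called the tubal rank.

**Definition 3 (Tensor spectral and nuclear norms [8]).**
$$\|\mathcal A\|=\|\mathtt{bcirc}(\mathcal A)\|,\qquad \|\mathcal A\|_*=\tfrac1{N_3}\|\mathtt{bcirc}(\mathcal A)\|_*.$$

These two norms are dual to each other [8]:

$$
\|\mathcal A\|_*=\max_{\|\mathcal N\|\le1}\langle\mathcal N,\mathcal A\rangle. \tag{3}
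$$

This follows from (2) and the same duality for matrices. Indeed, for $\mathbf M=\mathtt{bcirc}(\mathcal A)$ the matrix maximum is attained at the polar factor of $\mathbf M$. That factor is $\mathbf M$ times a polynomial in $\mathbf M^\top\mathbf M$, so it is block circulant.

We also use the finite-dimensional Hahn–Banach theorem: *a linear functional on a subspace of a normed space extends to a linear functional of the same norm on the whole space.*

## 3. Main Results

### 3.1. Deterministic Exact Recovery

Fix $\mathcal X=\mathcal L_0+\mathcal E_0$ and any skinny t-SVD $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^\top$, of tubal rank $R$. Following [2, 11], define the subspaces

$$
\begin{aligned}
T&=\{\mathcal U*\mathcal Y^\top+\mathcal W*\mathcal V^\top:\ \mathcal Y\in\mathbb R^{N_2\times R\times N_3},\ \mathcal W\in\mathbb R^{N_1\times R\times N_3}\},\\
\Omega&=\{\mathcal N:\ \mathtt{support}(\mathcal N)\subseteq\mathtt{support}(\mathcal E_0)\},
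\end{aligned}
$$

and the incoherence parameters

$$
\xi=\xi(\mathcal L_0)=\max_{\mathcal N\in T,\ \|\mathcal N\|\le1}\|\mathcal N\|_\infty,\qquad
\mu=\mu(\mathcal E_0)=\max_{\mathcal N\in\Omega,\ \|\mathcal N\|_\infty\le1}\|\mathcal N\|. \tag{4}
$$

When $\mu=0$, the upper endpoints of the intervals below are read as $+\infty$.

Every feasible point of (1) has the form $(\mathcal L_0+\mathcal H,\mathcal E_0-\mathcal H)$. For each of the two norms in (1), the following lemma splits $\mathcal H$ into a part that adds its full norm and a part that is controlled by the other norm.

**Lemma 1.** *Every $\mathcal H\in\mathbb R^{N_1\times N_2\times N_3}$ can be written as $\mathcal H=\mathcal A+\mathcal B=\mathcal C+\mathcal D$, where*

*(a) $\|\mathcal L_0+\mathcal B\|_*=\|\mathcal L_0\|_*+\|\mathcal B\|_*$ and $\|\mathcal A\|_*\le\xi\|\mathcal H\|_1$;*

*(b) $\|\mathcal E_0-\mathcal D\|_1=\|\mathcal E_0\|_1+\|\mathcal D\|_1$ and $\|\mathcal C\|_1\le\mu\|\mathcal H\|_*$.*

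The recovery theorem needs nothing else about tensors.

**Theorem 1.** *If $\xi\mu<1/4$, then $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (1) for every*

$$
\gamma\in\left(\frac{\xi}{1-2\xi\mu},\ \frac{1-2\xi\mu}{\mu}\right). \tag{5}
$$

The interval is nonempty because $(1-2\xi\mu)^2-\xi\mu=(1-\xi\mu)(1-4\xi\mu)>0$. Theorem 1 contains the main theorem of [11] and, for $N_3=1$, the matrix result [2, Theorem 2].

**Corollary 1 ([11, Theorem 3]).** *If $\xi\mu<1/6$, then $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (1) for every*

$$
\gamma\in\left(\frac{\xi}{1-4\xi\mu},\ \frac{1-3\xi\mu}{\mu}\right). \tag{6}
$$

*For $\xi,\mu>0$, this interval contains $(3\xi)^p/(2\mu)^{1-p}$ for every $p\in[0,1]$.*

The condition $\xi,\mu>0$ says that $\mathcal L_0$ and $\mathcal E_0$ are nonzero. It is implicit in [11], since otherwise the last formula can be zero or undefined.

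### 3.2. Low-Rank and Sparse Tensors at the Threshold

The next result shows that the constant in Theorem 1 is optimal.

**Proposition 1.** *For all integers $m\ge4$ and $n\ge1$ there are $\mathcal L_0,\mathcal E_0\in\mathbb R^{(n+1)\times(n+1)\times m}$, with $\mathcal L_0$ of tubal rank one and $\mathcal E_0$ having one nonzero entry, such that*
$$
\mu=1,\qquad \frac1m\le\xi\le\frac1m+\frac2{\sqrt n},
$$
*and $(\mathcal L_0,\mathcal E_0)$ can be the unique minimizer of (1) only if*

$$
\frac1{m-2}<\gamma<1-\frac2m. \tag{7}
$$

As $n\to\infty$, the endpoints in (5) tend to those in (7). For $m=4$ no $\gamma$ satisfies (7), while $\xi\mu\to1/4$. Hence no constant larger than $1/4$ guarantees exact recovery, however $\gamma$ is chosen.

## 4. Proofs for Main Results

Sections 4.1 and 4.2 contain the whole recovery proof. Section 4.3 treats the example.

### 4.1. Proof of Lemma 1

(a) By (4), every $\mathcal N\in T$ satisfies
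$$
|\langle\mathcal N,\mathcal H\rangle|\le\|\mathcal N\|_\infty\|\mathcal H\|_1\le\xi\|\mathcal H\|_1\,\|\mathcal N\|.
$$
By Hahn–Banach, the functional $\langle\cdot,\mathcal H\rangle$ on $T$ has an extension $\langle\cdot,\mathcal A\rangle$ with $|\langle\mathcal N,\mathcal A\rangle|\le\xi\|\mathcal H\|_1\|\mathcal N\|$ for all tensors $\mathcal N$. Then $\|\mathcal A\|_*\le\xi\|\mathcal H\|_1$ by (3), and $\mathcal B=\mathcal H-\mathcal A$ is orthogonal to $T$.

Write $\mathbf L=\mathtt{bcirc}(\mathcal L_0)$ and $\mathbf B=\mathtt{bcirc}(\mathcal B)$. The tensors $\mathcal L_0*\mathcal L_0^\top*\mathcal B$ and $\mathcal B*\mathcal L_0^\top*\mathcal L_0$ lie in $T$. Pairing them with $\mathcal B$ and using (2) gives $\|\mathbf L^\top\mathbf B\|_F^2=\|\mathbf B\mathbf L^\top\|_F^2=0$. So $\mathbf L$ and $\mathbf B$ have orthogonal column spaces and orthogonal row spaces, and their compact SVDs concatenate to an SVD of $\mathbf L+\mathbf B$. Hence $\|\mathbf L+\mathbf B\|_*=\|\mathbf L\|_*+\|\mathbf B\|_*$, and dividing by $N_3$ proves (a).

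(b) Let $\mathcal C$ agree with $\mathcal H$ on the support of $\mathcal E_0$ and vanish elsewhere, and let $\mathcal D=\mathcal H-\mathcal C$. The equality holds because $\mathcal D$ and $\mathcal E_0$ have disjoint supports. The entrywise sign tensor $\mathtt{sign}(\mathcal C)$ lies in $\Omega$, so $\|\mathtt{sign}(\mathcal C)\|\le\mu$ by (4). By (3),
$$
\|\mathcal C\|_1=\langle\mathtt{sign}(\mathcal C),\mathcal H\rangle\le\mu\|\mathcal H\|_*.\qquad\blacksquare
$$

### 4.2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\mathcal H\ne0$, and let $\Delta$ be the objective value at $(\mathcal L_0+\mathcal H,\mathcal E_0-\mathcal H)$ minus the value at $(\mathcal L_0,\mathcal E_0)$. We show that $\Delta>0$.

Split $\mathcal H$ as in Lemma 1, and put $a=\|\mathcal A\|_*$, $b=\|\mathcal B\|_*$, $c=\|\mathcal C\|_1$, $d=\|\mathcal D\|_1$. The two equalities in the lemma and the triangle inequality give

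$$
\Delta\ge(b-a)+\gamma(d-c). \tag{8}
$$

The two inequalities in the lemma give $a\le\xi(c+d)$ and $c\le\mu(a+b)$. Substituting each into the other yields

$$
(1-\xi\mu)\,a\le\xi\mu\, b+\xi d,\qquad (1-\xi\mu)\,c\le\mu b+\xi\mu\, d. \tag{9}
$$

Multiply (8) by $1-\xi\mu>0$ and apply (9):

$$
(1-\xi\mu)\,\Delta\ \ge\ \big[1-2\xi\mu-\gamma\mu\big]\,b+\big[\gamma(1-2\xi\mu)-\xi\big]\,d .
$$

Condition (5) says exactly that both brackets are positive. Also, $b$ and $d$ cannot both vanish, since then (9) would give $c=0$ and so $\mathcal H=\mathcal C+\mathcal D=0$. Therefore $\Delta>0$. $\blacksquare$

*Proof of Corollary 1.* The interval (6) is contained in (5), which proves the first claim. For $\xi,\mu>0$, the hypothesis $\xi\mu<1/6$ gives
$$
\frac{\xi}{1-4\xi\mu}<3\xi<\frac1{2\mu}<\frac{1-3\xi\mu}{\mu}.
$$
The number $(3\xi)^p/(2\mu)^{1-p}$ is a weighted geometric mean of the two middle terms, so it lies in (6). $\blacksquare$

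**Remark 1.** The certificate proof bounds the orthogonal projection onto $T$ by $\|\mathcal P_T(\mathcal N)\|\le2\|\mathcal N\|$. In Lemma 1 the part $\mathcal A$ need not lie in $T$, and the extension loses no factor. This accounts for the gain from $1/6$ to $1/4$.

### 4.3. Proof of Proposition 1

Let $\bar{\mathbf A}^{(k)}=\sum_{l=1}^m e^{-2\pi\mathrm i(k-1)(l-1)/m}\mathbf A^{(l)}$ denote the Fourier slices of a tensor with $m$ frontal slices. The discrete Fourier transform block-diagonalizes $\mathtt{bcirc}(\mathcal A)$ unitarily, with these slices as the blocks [7, 8]. Thus t-products act slice by slice, the tubal rank is the largest rank of a Fourier slice, and
$$
\|\mathcal A\|=\max_k\|\bar{\mathbf A}^{(k)}\|,\qquad \|\mathcal A\|_*=\frac1m\sum_k\|\bar{\mathbf A}^{(k)}\|_* .
$$

*Construction.* In $\mathbb R^{n+1}$, with standard basis $\mathbf e_i$, let $\mathbf u=(0,1,\dots,1)^\top/\sqrt n$. Put $\mathbf P=\mathbf e_1\mathbf e_1^\top$ and $\mathbf Q=\mathbf u\mathbf u^\top$. Define
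$$
\mathbf L_0^{(1)}=\mathbf Q-\frac{\mathbf P+\mathbf Q}{m},\qquad \mathbf L_0^{(l)}=-\frac{\mathbf P+\mathbf Q}{m}\quad(2\le l\le m),
$$
and let $\mathcal E_0$ have a single entry $1$ at position $(1,1,1)$. The Fourier slices of $\mathcal L_0$ are $-\mathbf P,\mathbf Q,\dots,\mathbf Q$, and those of $\mathcal E_0$ all equal $\mathbf P$. So $\mathcal L_0$ has tubal rank one, $\mu=1$, and the objective value at $(\mathcal L_0,\mathcal E_0)$ is $1+\gamma$.

*Bounds on $\xi$.* We have $\mathcal L_0\in T$, $\|\mathcal L_0\|=1$ and $\mathcal L_0(1,1,1)=-1/m$. Hence $\xi\ge1/m$.

For the upper bound, take $\mathcal N\in T$ with $\|\mathcal N\|\le1$. The entries of $\bar{\mathbf N}^{(1)}$ have modulus at most $1$. For $k\ge2$, the $k$-th Fourier slices of $\mathcal U$ and $\mathcal V$ are multiples of $\mathbf u$. Therefore $(\mathbf I-\mathbf Q)\bar{\mathbf N}^{(k)}(\mathbf I-\mathbf Q)=0$, that is,
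$$
\bar{\mathbf N}^{(k)}=\mathbf Q\bar{\mathbf N}^{(k)}+(\mathbf I-\mathbf Q)\bar{\mathbf N}^{(k)}\mathbf Q .
$$
The $(i,j)$ entry of this matrix has modulus at most $\|\mathbf Q\mathbf e_i\|_2+\|\mathbf Q\mathbf e_j\|_2\le2/\sqrt n$. Fourier inversion now gives $\|\mathcal N\|_\infty\le1/m+2/\sqrt n$.

*Two competitors.* The tensor $\mathcal X=\mathcal L_0+\mathcal E_0$ has Fourier slices $\mathbf 0,\mathbf P+\mathbf Q,\dots,\mathbf P+\mathbf Q$. So the feasible pair $(\mathcal X,0)$ has objective value $2-2/m$.

Next, let every frontal slice of $\mathcal G$ equal $\mathbf P/m$. Then $\mathcal L_0+\mathcal G$ has Fourier slices $\mathbf 0,\mathbf Q,\dots,\mathbf Q$. So the feasible pair $(\mathcal L_0+\mathcal G,\mathcal E_0-\mathcal G)$ has objective value $1-1/m+\gamma(2-2/m)$.

If $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer, both values exceed $1+\gamma$. These two requirements are (7). $\blacksquare$

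## 5. Conclusion

Deterministic exact recovery for RTPCA follows from splitting a feasible perturbation once for each norm and comparing the sizes of the four pieces. This proves the theorem of [11] on its full range of weights and extends it to $\xi\mu<1/4$, the optimal constant for three-way tensors. The extremal example uses $N_3=4$, so it leaves open whether a larger constant is possible for matrices.
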